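\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Corollary}[Definition]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[2][]{\lVert#2\rVert_{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{Basis Pursuit and Lasso on Noisy Real Number Hardware: A Solvability Criterion and the Exact Fan-In}
\author{Claude}
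\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizers of basis pursuit and lasso cannot be reliably approximated on digital hardware, but they can on Blum-Shub-Smale (BSS) machines, which calculate exactly with real numbers. Boche, Fono, and Kutyniok asked what happens to this advantage when the calculations are noisy. We answer this question for discrete-time machines that store their input exactly. First, we characterize the semialgebraic problems that stay solvable when each operation has a small relative error. The criterion is decidable for rational descriptions and covers every finite set of polynomial gates that is closed under taking coefficients. It also settles, for programs with branching on $\R^n$, the problem of Demmel, Dumitriu, and Holtz of deciding which integer polynomials can be evaluated accurately in rounded arithmetic. Second, we determine how many input entries a single gate must combine to solve basis pursuit or lasso for $m\times N$ sampling operators with a fixed regularization parameter. The answer is $m(m+1)$ for real data with $N>m$, and $4m^2$ for complex data with $N\ge 2m$. Below this fan-in, arbitrary measurable gates fail, even if the noise is random and can be reduced at will. At this fan-in, polynomial gates with relative noise succeed on all lasso instances and all strictly feasible basis pursuit instances.
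\end{abstract}

\section{Introduction}
Many tasks in imaging, among them magnetic resonance imaging and computed tomography, amount to recovering a vector $x$ from incomplete measurements $y\approx Ax$. Two standard reconstruction methods are basis pursuit and lasso \cite{CRT,Tib}. Whether their minimizers can be computed with a guaranteed error is a basic question of reliability, and it applies equally to classical solvers and to deep learning (DL).

On digital hardware the answer is negative \cite{BHV,BFK23,CAH}. Boche, Fono, and Kutyniok \cite{BFK} showed that this barrier depends on the computing platform. In the model of Blum, Shub, and Smale (BSS) \cite{BSS}, which serves as an idealization of analog and neuromorphic hardware, quantifier elimination gives access to the minimizers. However, no physical device calculates exactly. Their paper closes by asking to what degree the BSS model can be implemented and what effect noise has. This is the question we study.

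\subsection{Algorithmic Solvability under Noise}
\noindent
The minimizers can jump when $A$ crosses certain hypersurfaces. A solver must find out on which side its input lies, and it must also terminate on the hypersurface itself. If the \emph{input} is known only approximately, this is impossible even with exact arithmetic \cite{BHV,CAH}. The position taken in \cite{BFK} is that such an input model removes the main strength of real number hardware from the outset.

We therefore keep the input exact and place the noise in the \emph{operations}. In our basic model every operation has a small relative error. Signs are then unaffected, so that the machine still compares two input entries without error and detects their equality. No Turing machine can do this. In particular, the known impossibility results do not apply, and the power of such a machine has to be determined separately.

\subsection{Analog Components and their Fan-In}
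\noindent
Analog platforms offer components other than adders and multipliers with two operands. A wire sums many currents at once, and a crossbar array forms inner products; see \cite{Ulm} for a recent survey of analog computing. Without noise it makes no difference for solvability whether a polynomial is available as one component or is assembled from smaller ones. With noise it does, because each intermediate result is perturbed. We therefore allow general gates and ask for the smallest \emph{fan-in}, i.e., number of operands of a gate, with which a problem can be solved.

\subsection{Related Work}
\noindent
Relative errors are the standard model of rounding in numerical analysis \cite{Hig}, and a complexity theory for BSS machines with such errors was developed in \cite{Cuc}. The effect of analog noise on the recognition of formal languages was studied in \cite{MO}.

Closest to our work is that of Demmel, Dumitriu, and Holtz \cite{DDH}, surveyed in \cite{DDHK}. They asked for a procedure that decides whether a polynomial can be evaluated with small relative error in rounded arithmetic. They found one for homogeneous integer polynomials on $\C^n$. Over the reals they gave necessary conditions and sufficient conditions, and to our knowledge the decision problem has remained open. They also considered additional polynomial gates and observed that finitely many of them cannot evaluate certain determinants of all sizes. The idea that generic rounding errors prevent cancellation is theirs, and Lemma~\ref{lm:shadow} is a quantitative form of it.

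Our hard instances extend the construction with two nearly tied columns from \cite{BHV,CAH}, and the probabilities $1/2$ and $2/3$ in our lower bound also occur in \cite{BHV} for inexact input. The factorization in Lemma~\ref{lm:forehead} is a continuous version of the one used in multiparty communication complexity \cite{BNS,CFL}. The approximation by monomials in Appendix~\ref{app:stable} rests on the classical Newton polygon argument and is related to preparation theorems such as \cite{LR}.

\subsection{Results and Impact}
\noindent
Our first result concerns arbitrary semialgebraic problems and any finite set of polynomial gates that is closed under taking coefficients. Ordinary arithmetic is one such set. We call the value of a gate on input entries a \emph{reading}. A problem can be solved to each accuracy, by a finite program at a sufficiently small noise level, if and only if approximate readings determine an approximate answer uniformly in the input (Theorem~\ref{thm:criterion}). If the machine may lower the noise level as it runs, it is exactly as powerful as a Turing machine that is told the signs of the readings (Theorem~\ref{thm:turing}). The latter statement, and the decidability of both criteria, assume that the problem and the gates are defined over $\Q$. As a consequence we obtain the decision procedure sought in \cite{DDH} for ordinary arithmetic with branching on $\R^n$ (Theorem~\ref{thm:ddh}).

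Our second result concerns basis pursuit and lasso with a fixed regularization parameter, where $A$ is part of the input (Theorem~\ref{thm:main}). For $m\times N$ operators the smallest sufficient fan-in is
\begin{equation*}
    m(m+1)\quad\text{for real data and } N>m,\qquad 4m^2\quad\text{for complex data and } N\ge 2m.
\end{equation*}
The lower bound allows arbitrary Borel measurable gates, unbounded running time, and random noise whose level the machine chooses. The upper bound uses polynomial gates with worst-case relative noise, and for basis pursuit it assumes strict feasibility. Without noise, fan-in two suffices in every dimension. Thus, from two measurements on, any amount of noise removes the advantage of ordinary BSS machines for these problems. Ordinary noisy arithmetic can still solve a \emph{nearby} instance, regardless of conditioning (Corollary~\ref{cor:backward}). As in \cite{BFK}, our positive results concern solvability, and we make no claim about efficiency.

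\subsection{Outline}
\noindent
Section~\ref{sec:model} introduces the computing models, and Section~\ref{sec:general} contains the general solvability criteria. Section~\ref{sec:setting} describes the inverse problems, whose fan-in is determined in Section~\ref{sec:main}. We discuss the consequences in Section~\ref{sec:disc}. One longer proof is deferred to Appendix~\ref{app:stable}.

\section{Noisy Real Number Computing}\label{sec:model}
\noindent
For real numbers we write $a\approx_\delta b$ if $a=e^\theta b$ for some $\abs{\theta}\le\delta$. For vectors this is required in each entry. The relation is symmetric, it preserves signs and zeros, and errors add when it is chained. Complex numbers are represented by their real and imaginary parts.

\subsection{Noisy Blum-Shub-Smale Machines}

\begin{Definition}
A \textit{gate set} is a finite set $\G$ of real polynomials that contains $X_1$ and $X_1+X_2$. Its \textit{fan-in} is the largest number of variables of a member. A \textit{reading} is a polynomial $g(\pm X_{i_1},\dots,\pm X_{i_r})$ with $g\in\G$, where indices may repeat. For $\omega\in\R^n$, we denote by $R(\omega)$ the vector of the values at $\omega$ of all readings in $n$ variables.

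The gate set is \textit{closed} if, whenever a reading is expanded in powers of one variable, each coefficient is a constant times a (possibly empty) product of readings in the other variables.
\end{Definition}

Ordinary arithmetic corresponds to the closed set $\G_0=\{X_1,X_1+X_2\}$. Every gate set is contained in a closed one of the same fan-in. Indeed, one may adjoin the missing coefficients repeatedly, and this stops because the number of variables drops each time.

\begin{Definition}
A \textit{noisy machine} with gate set $\G$ stores its input $\omega\in\R^n$ exactly and is steered by a Turing machine, which may inspect the sign of any input entry or earlier result. An \textit{operation} loads a rational constant, evaluates a gate, or forms a product, a quotient, or a root of a positive number. Operands are input entries or earlier results, possibly negated. If the exact outcome is $a$, then at \textit{noise level} $u>0$ the stored result is an arbitrary $v\approx_u a$. Each sequence of such choices is a \textit{run}. On halting, the machine returns a list of its results.

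The machine is a \textit{finite program} if its number of steps is bounded. It is \textit{adjustable} if it chooses a positive rational noise level for each operation.
\end{Definition}

Two stored numbers can be compared exactly by inspecting the sign of their computed difference.

\begin{Definition}\label{def:solv}
A \textit{problem} is a multi-valued map $f:D\rightrightarrows\R^d$ with $D\subset\R^n$ and nonempty values. A vector $o$ is \textit{$\eta$-accurate for $\omega$} if $o\approx_\eta w$ for some $w\in f(\omega)$. The problem is \textit{solvable under noise} with $\G$ if for every $\eta>0$ there are a level $u>0$ and a finite program all of whose runs, on all $\omega\in D$, return an $\eta$-accurate output.
\end{Definition}

For lower bounds on the fan-in we use a far more generous model. Let $\mu$ be the sum of Lebesgue measure on $\R$ and counting measure on $\Q$.

\begin{Definition}\label{def:stoch}
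A \textit{stochastic machine of fan-in $r$} produces real numbers $v_1,v_2,\dots$ as follows. Depending on $v_1,\dots,v_{t-1}$, it either halts with an output, or it selects a set $I$ of at most $r$ input positions and draws $v_t$ with a $\mu$-density
\begin{equation*}
    \kappa_t(\,\cdot\mid \omega_I,v_1,\dots,v_{t-1}).
\end{equation*}
The selection rules, the output, and the densities are arbitrary Borel functions of their arguments.
\end{Definition}

This covers any measurable gate followed by relative or additive noise with a density, at a level of the machine's choice. It also covers quantization, exact tests with discrete outcome, and random bits. Earlier results may be processed exactly and in any number. A noisy machine becomes a stochastic machine of the same fan-in when its errors $\theta$ are drawn uniformly from $[-u,u]$.

\subsection{Semialgebraic Sets}
\noindent
A set is \textit{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map or problem is semialgebraic if its graph is. We use the following standard facts \cite{BCR,vdD}.
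\begin{enumerate}[(S1)]
    \item Sets defined by first-order formulas over the ordered field $\R$ are semialgebraic. The truth of such sentences with rational coefficients is decidable.
    \item A semialgebraic multi-valued map has a semialgebraic selection on its domain.
    \item A semialgebraic function $h:\R_{>0}^r\to\R$ is continuous outside the zero set of some nonzero polynomial, and $P(t,h(t))\equiv0$ for some nonzero polynomial $P$.
    \item The members of a semialgebraic family of sets have a uniformly bounded number of connected components.
\end{enumerate}
We also need Ostrowski's theorem on the relative continuity of roots \cite[Appendix B]{Ost}.
\begin{enumerate}[(S5)]
    \item[(S5)] For each degree $e$ and each $\tau>0$ there is $\delta>0$ with the following property. If $p_0p_e\ne0$ and $p_j'\approx_\delta p_j$ for all $j$, then the complex roots $\zeta_i$ of $\sum_{j\le e} p_jX^j$ and $\zeta_i'$ of $\sum_{j\le e} p_j'X^j$ can be ordered so that $\abs{\zeta_i'/\zeta_i-1}<\tau$ for all $i$.
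\end{enumerate}

\section{Solvability on Noisy Machines}\label{sec:general}

\subsection{Fixed Noise Level}
\noindent
A machine may feed its own results back into its gates, and it might hope to learn more than the readings in this way. The first lemma shows that the noise can prevent this.

\begin{Lemma}\label{lm:shadow}
Let $\G$ be closed, and consider a noisy machine, possibly adjustable, all of whose runs on $\omega\in\R^n$ halt with an output. There are a run on $\omega$ and $\delta>0$ such that the same sequence of results is also a run on every $\omega'$ with $R(\omega')\approx_\delta R(\omega)$. Here $\delta$ depends only on $\G$, on $n$, on an upper bound $T$ for the number of operations of the run, and on a lower bound for its noise levels.
\end{Lemma}

\begin{proof}
We first construct the run. Suppose that $v_1,\dots,v_{t-1}$ have been chosen. Let $a$ be the exact outcome of the next operation and $u$ its noise level, which we may decrease so that $u\le1$. Evaluating a reading in $n+t$ variables at $(\omega,v_1,\dots,v_{t-1},V)$ gives a polynomial $q(V)=\sum_jq_jV^j$. Let $J\ge1$, depending only on $\G$ and $n+t$, bound the total number of complex roots of the nonzero polynomials among these. We claim that some $v_t\approx_{u/2}a$ satisfies
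\begin{equation}\label{eq:nocancel}
    \sum_j\abs{q_jv_t^j}\le(1+16J/u)^J\,\abs{q(v_t)}\qquad\text{for all these } q.
\end{equation}
If $a=0$, take $v_t=0$. Otherwise the admissible values form an interval of length at least $u\abs{a}$. Hence one of them has distance at least $u\abs{a}/(4J)\ge u\abs{v_t}/(8J)$ from every root $\zeta$, so that
\begin{equation*}
    \abs{v_t}+\abs{\zeta}\le2\abs{v_t}+\abs{v_t-\zeta}\le(1+16J/u)\abs{v_t-\zeta}.
\end{equation*}
If $q=c\prod_i(V-\zeta_i)$, then the left side of \eqref{eq:nocancel} is at most $\abs{c}\prod_i(\abs{v_t}+\abs{\zeta_i})$. This proves the claim.

Now let $R(\omega')\approx_\delta R(\omega)$. We show by induction that $v_1,\dots,v_t$ is the beginning of a run on $\omega'$ and that
\begin{equation*}
    R(\omega',v_1,\dots,v_t)\approx_{\delta_t}R(\omega,v_1,\dots,v_t),
\end{equation*}
where $\delta_0=\delta$, and $\delta_t\to0$ as $\delta\to0$ at a rate that depends only on the stated quantities. Assume this for $t-1$. All stored numbers have the same signs in both computations, so the same operation comes next. Its exact outcomes satisfy $a'\approx_{2\delta_{t-1}}a$. Thus $v_t\approx_ua'$ once $\delta_{t-1}\le u/4$.

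Let $q'$ be the polynomial obtained from $\omega'$ in place of $\omega$. Since $\G$ is closed, $q_j'\approx_{L\delta_{t-1}}q_j$ with $L$ depending only on $\G$. By \eqref{eq:nocancel},
\begin{equation*}
    \abs{q'(v_t)-q(v_t)}\le(e^{L\delta_{t-1}}-1)(1+16J/u)^J\abs{q(v_t)},
\end{equation*}
which yields $\delta_t$. It remains to choose $\delta$ small enough for all $T$ steps.
\end{proof}

The converse direction rests on the fact that every semialgebraic map, however ill-conditioned or discontinuous, has a numerically stable finite program. The proof is given in Appendix~\ref{app:stable}.

\begin{Lemma}\label{lm:stable}
Let $s:\R^K\to\R^d$ be semialgebraic and $\eta>0$. There are $u>0$ and a finite program with gate set $\G_0$ such that every run at level $u$, on every $z\in\R^K$, returns a vector $o$ with
\begin{equation*}
    o\approx_\eta s(\tilde z)\qquad\text{for some }\tilde z\approx_\eta z.
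\end{equation*}
\end{Lemma}

Combining the two lemmas gives the solvability criterion.

\begin{Theorem}\label{thm:criterion}
Let $\G$ be a closed gate set. A semialgebraic problem $f:D\rightrightarrows\R^d$ is solvable under noise with $\G$ if and only if
\begin{equation}\label{eq:U}
\begin{gathered}
    \forall\eta>0\ \ \exists\delta>0\ \ \forall\omega\in D\ \ \exists o\in\R^d\ \ \forall\omega'\in D:\\
    R(\omega')\approx_\delta R(\omega)\ \Longrightarrow\ o\text{ is $\eta$-accurate for }\omega'.
\end{gathered}\tag{U}
\end{equation}
If $f$ and $\G$ are defined over $\Q$, this condition is decidable.
\end{Theorem}

\begin{proof}
Suppose that a finite program achieves accuracy $\eta$. Lemma~\ref{lm:shadow} gives a $\delta$ that is independent of $\omega$, and the output of the run constructed there serves as $o$.

Conversely, assume \eqref{eq:U}, fix $\eta$, and take the corresponding $\delta$. Let $K$ be the number of readings. For $z\in\R^K$ set
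\begin{equation*}
    W(z)=\{o\in\R^d: o\text{ is $\eta$-accurate for all }\omega'\in D\text{ with }R(\omega')\approx_{\delta/2}z\}.
\end{equation*}
If some $\omega\in D$ has $R(\omega)\approx_{\delta/2}z$, then $W(z)$ contains the vector that \eqref{eq:U} provides for $\omega$. Otherwise $W(z)=\R^d$. By (S1) and (S2), $W$ has a semialgebraic selection $s:\R^K\to\R^d$.

On input $\omega$, evaluate all readings at a level $u\le\delta/4$, obtaining $z$. Then apply to $z$ the program of Lemma~\ref{lm:stable} for $s$ with tolerance $\min\{\eta,\delta/4\}$. For small $u$, the output satisfies $o\approx_\eta s(\tilde z)$ with $\tilde z\approx_{\delta/2}R(\omega)$. Hence it is $2\eta$-accurate for $\omega$.

Finally, \eqref{eq:U} is a first-order sentence when $e^\eta$ and $e^\delta$ are taken as the variables. Decidability follows from (S1).
\end{proof}

\begin{Remark}
For ordinary arithmetic, \eqref{eq:U} is necessary even if the running time is unbounded. Let $\G=\G_0$ and $R(\omega')\approx_\delta R(\omega)$. Linear interpolation gives an odd map $\varphi:\R\to\R$ with $\varphi(\omega_i)=\omega_i'$ whose slopes lie in $[e^{-\delta},e^\delta]$. Then
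\begin{equation*}
    \varphi(a)+\varphi(b)=\varphi(a)-\varphi(-b)\approx_\delta a+b\approx_\delta\varphi(a+b).
\end{equation*}
Since $\varphi(a)\approx_\delta a$, the map $\varphi$ also commutes with the other operations up to an error of $3\delta$. It therefore turns the exact run on $\omega$ into a run on $\omega'$ at level $3\delta$. If $3\delta\le u$, the exact output for $\omega$ is $(\eta+\delta)$-accurate for $\omega'$.
\end{Remark}

\subsection{Adjustable Noise Level}
\noindent
Noise can often be reduced by spending more time or energy. The next theorem shows what then remains of the difference between analog and digital hardware. An oracle Turing machine receives a real input through rational approximations of any precision it requests.

\begin{Theorem}\label{thm:turing}
Let $\G$ be a closed gate set and $f$ a semialgebraic problem, both defined over $\Q$. The following are equivalent.
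\begin{enumerate}[(a)]
    \item For each $\eta>0$, some adjustable machine halts with an $\eta$-accurate output in all runs on all $\omega\in D$.
    \item Condition \eqref{eq:U} holds with $\delta$ allowed to depend on $\omega$.
    \item For each $\eta>0$, some oracle Turing machine that is also given $\sgn R(\omega)$ returns an $\eta$-accurate rational vector for all $\omega\in D$.
\end{enumerate}
These conditions are decidable.
\end{Theorem}

\begin{proof}
Lemma~\ref{lm:shadow} shows that (a) implies (b).

Assume (b), and decrease $\eta$ so that $e^\eta\in\Q$. The Turing machine searches in parallel through all open rational boxes $B$ and all $o\in\Q^d$. It accepts a pair once it has verified that $\omega\in B$ and that $o$ is $\eta$-accurate for all $\omega'\in B\cap D$ with $\sgn R(\omega')=\sgn R(\omega)$. The second property is decidable by (S1). A suitable pair exists: apply (b) with $\eta/2$, round $o$ to a rational vector, and note that equal signs imply $R(\omega')\approx_\delta R(\omega)$ on a small enough box. Hence (c) holds.

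Assume (c). An adjustable machine obtains $\sgn R(\omega)$ by evaluating the readings. It approximates the input entries to any precision by comparing them with constants loaded at low noise levels. It can thus simulate the oracle machine for $\eta/2$ and load its output, which gives (a).

Condition (b) is decidable by (S1).
\end{proof}

\subsection{Evaluation of Polynomials}
\noindent
The classical model of \cite{DDH} is stricter than Definition~\ref{def:solv}. A polynomial $p$ is \textit{accurately evaluable on $\R^n$} if there is a single finite program, using only sums, differences, products, and sign tests, with the following property: for every $\eta>0$ there is $u>0$ such that all runs at level $u$ on all $\omega\in\R^n$ return a value $\approx_\eta p(\omega)$. Since constants are not available, we assume $p(0)=0$.

For a permutation $\pi$ and signs $\sigma\in\{\pm1\}^n$, let $p_{\pi,\sigma}(z)$ be obtained from $p$ by the substitution
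\begin{equation}\label{eq:gaps}
    \omega_{\pi(i)}=\sigma_i(z_1+\dots+z_i),\qquad i=1,\dots,n.
\end{equation}

\begin{Theorem}\label{thm:ddh}
A polynomial $p\in\Z[X_1,\dots,X_n]$ with $p(0)=0$ is accurately evaluable on $\R^n$ if and only if there is $C>0$ such that each $p_{\pi,\sigma}=\sum_\alpha c_\alpha z^\alpha$ satisfies
\begin{equation}\label{eq:dom}
    \sum_\alpha\abs{c_\alpha}z^\alpha\le C\,\abs{p_{\pi,\sigma}(z)}\qquad\text{for all }z\in\R_{\ge0}^n.
\end{equation}
In particular, accurate evaluability on $\R^n$ is decidable.
\end{Theorem}

\begin{proof}
Assume \eqref{eq:dom}. The program finds the signs of the input entries and sorts their absolute values, which determines $\pi$ and $\sigma$. It computes each $z_i$ with at most one subtraction. It then sums the signed monomials of $p_{\pi,\sigma}$, each repeated $\abs{c_\alpha}$ times. The error is at most $(e^{C'u}-1)\sum_\alpha\abs{c_\alpha}z^\alpha$ with $C'$ depending only on $p$. By \eqref{eq:dom}, the program is accurate.

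Conversely, an accurately evaluable $p$ satisfies \eqref{eq:U} for $\G_0$. Take the $\delta$ that belongs to $\eta=1$. Under \eqref{eq:gaps}, each reading is, up to sign, a nonnegative combination of the $z_i$. Multiplying the $z_i\ge0$ by factors $\tau_i\in[1,e^\delta]$ therefore produces an input $\omega'$ with $R(\omega')\approx_\delta R(\omega)$. Consequently,
\begin{equation*}
    \max_{\tau\in[1,e^\delta]^n}\Big|\sum_\alpha(c_\alpha z^\alpha)\tau^\alpha\Big|\le e^2\abs{p_{\pi,\sigma}(z)}.
\end{equation*}
On polynomials in $\tau$ of degree at most $\deg p$, the maximum norm on this cube is equivalent to the $\ell_1$ norm of the coefficients. This gives \eqref{eq:dom}, which is decidable by (S1).
\end{proof}

\section{Inverse Problems}\label{sec:setting}

\subsection{Problem Setting}
\noindent
Let $\F\in\{\R,\C\}$ and fix $\varepsilon,\lambda>0$. For a sampling operator $A\in\F^{m\times N}$ with columns $a_j$ and measurements $y\in\F^m$, we consider \textit{basis pursuit}
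\begin{equation}\label{eq:bp}
    \argmin_{x\in\F^N}\norm[1]{x}\ \text{ such that }\norm[2]{Ax-y}\le\varepsilon\tag{bp}
\end{equation}
and \textit{lasso}
\begin{equation}\label{eq:la}
    \argmin_{x\in\F^N}\lambda\norm[1]{x}+\norm[2]{Ax-y}^2.\tag{la}
\end{equation}
The \textit{reconstruction map} $\Xi$ assigns to $(A,y)$ the set of minimizers of the problem under consideration. For lasso, all inputs are admissible. For basis pursuit, an input is admissible if $\norm[2]{Ax-y}<\varepsilon$ for some $x$, which is automatic if $A$ has rank $m$. By (S1), $\Xi$ is semialgebraic.

\begin{Remark}\label{rm:exact}
Without noise, operations with two operands suffice to approximate a minimizer to any absolute accuracy. Indeed, fix a semialgebraic selection of $\Xi$. A BSS machine can compare each of its real coordinates with a given number by finitely many polynomial sign tests, and can then bisect.
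\end{Remark}

\subsection{Optimality Conditions}
\noindent
For a set $S$ of column indices, a \textit{certificate on $S$} is a pair $(x,\nu)\in\F^N\times\F^m$ such that $x$ is supported in $S$,
\begin{equation}\label{eq:kkt}
    \abs{a_j^*\nu}\le1\quad\text{and}\quad\abs{x_j}\,a_j^*\nu=x_j\qquad\text{for all }j\in S,
\end{equation}
and the residual $r=y-Ax$ satisfies
\begin{equation}\label{eq:res}
    r=\tfrac{\lambda}{2}\nu\quad\text{for \eqref{eq:la}},\qquad\qquad \norm[2]{r}\le\varepsilon\ \text{ and }\ \norm[2]{\nu}\,r=\varepsilon\nu\quad\text{for \eqref{eq:bp}}.
\end{equation}
A certificate on the set of all columns is called \textit{full}. These are the Karush-Kuhn-Tucker conditions. Thus, for an admissible input, $x$ is a minimizer if and only if it belongs to a full certificate.

\begin{Lemma}\label{lm:unique}
For basis pursuit, assume $\norm[2]{y}>\varepsilon$. Then, for either problem, all certificates on a given set $S$ have the same $\nu$ and the same residual.
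\end{Lemma}

\begin{proof}
For lasso, certificates on $S$ minimize the objective among vectors supported in $S$. The residual, and with it $\nu$, is unique by strict convexity.

For basis pursuit, every certificate has $x\ne0$. Hence $\max_{j\in S}\abs{a_j^*\nu}=1$, and $\nu$ is a positive multiple of $r$. For two certificates $(x,\nu)$ and $(x',\nu')$ we have
\begin{equation*}
    \norm[1]{x'}\ge\Re(\nu^*Ax')=\Re(\nu^*y)-\Re(\nu^*r')\ge\Re(\nu^*y)-\varepsilon\norm[2]{\nu}=\norm[1]{x}.
\end{equation*}
By symmetry, equality holds throughout. This forces $r'=\varepsilon\nu/\norm[2]{\nu}=r$, and then $\nu'=\nu$.
\end{proof}

\section{Computability of the Reconstruction Map under Noise}\label{sec:main}
\noindent
We treat the real and the complex case together. Put
\begin{equation*}
    k=\begin{cases}m,&\F=\R,\\2m-1,&\F=\C,\end{cases}
    \qquad\qquad
    n_\ast=(k+1)\dim_\R\F^m=\begin{cases}m(m+1),&\F=\R,\\4m^2,&\F=\C.\end{cases}
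\end{equation*}
For $\nu\ne0$, the real vector space $V_\nu=\{a\in\F^m:a^*\nu\in\R\}$ has dimension $k$. The number $n_\ast$ counts the real coordinates of $k+1$ vectors in $\F^m$.

\subsection{Lower Bound}
\noindent
We first find a jump of the minimizers whose location depends on every coordinate of $k+1$ columns. The columns are numbered from $0$.

\begin{Lemma}\label{lm:jump}
Let $N\ge k+1$, write $\omega=(a_0,\dots,a_k)\in\R^{n_\ast}$, and set the other columns to zero. For each of \eqref{eq:bp} and \eqref{eq:la} there are $y\in\F^m$, a point $\omega^\circ$, and a smooth real function $\Delta$ near $\omega^\circ$ such that $\Delta(\omega^\circ)=0$ and all $n_\ast$ partial derivatives of $\Delta$ at $\omega^\circ$ are nonzero. Moreover, for $\omega$ near $\omega^\circ$, the matrix $A$ has rank $m$ and every minimizer $x$ satisfies
\begin{equation*}
    x_0=0\quad\text{if }\Delta(\omega)<0,\qquad\qquad\abs{x_0}>2/3\quad\text{if }\Delta(\omega)>0.
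\end{equation*}
\end{Lemma}

\begin{proof}
Choose $\nu^\circ\in\F^m$ with all real coordinates nonzero, and put $V=V_{\nu^\circ}$. Choose a real basis $a_1^\circ,\dots,a_k^\circ$ of $V$ with $(a_j^\circ)^*\nu^\circ=1$, and let $a_0^\circ$ be its mean. These vectors span $\F^m$ over $\F$. Set $y=a_0^\circ+r^\circ$, where $r^\circ=\lambda\nu^\circ/2$ for lasso and $r^\circ=\varepsilon\nu^\circ/\norm[2]{\nu^\circ}$ for basis pursuit. In the latter case $y^*\nu^\circ=1+\varepsilon\norm[2]{\nu^\circ}$, so $\norm[2]{y}>\varepsilon$.

The pair $((1,0,\dots,0),\nu^\circ)$ is a full certificate at $\omega^\circ$. By Lemma~\ref{lm:unique} and \eqref{eq:kkt}, the minimizers there are the nonnegative solutions of $\sum_{j\le k}x_ja_j^\circ=a_0^\circ$, that is,
\begin{equation}\label{eq:segment}
    (x_0,x_1,\dots,x_k)=(1-\tau,\tau/k,\dots,\tau/k),\qquad0\le\tau\le1.
\end{equation}
The only certificate on $S=\{1,\dots,k\}$ is the one with $\tau=1$.

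The derivative at $\nu^\circ$ of the map $V\ni\nu\mapsto(\abs{(a_j^\circ)^*\nu}^2)_{j\in S}$ is $\dot\nu\mapsto(2\Re((a_j^\circ)^*\dot\nu))_{j\in S}$, which is invertible. By the implicit function theorem, the equations $\abs{a_j^*\nu}=1$, $j\in S$, have a unique solution $\nu(\omega)\in V$ near $\nu^\circ$, and it depends smoothly on $\omega$. Every solution in $\F^m$ near $\nu^\circ$ is a multiple of $\nu(\omega)$ by a scalar of modulus one. Define
\begin{equation*}
    \Delta(\omega)=\abs{a_0^*\nu(\omega)}^2-1.
\end{equation*}
Differentiating the equations at $\omega^\circ$ gives $\Re((a_j^\circ)^*\dot\nu)=-\Re(\dot a_j^*\nu^\circ)$ for $j\in S$. Since $a_0^\circ$ is the mean of the $a_j^\circ$, we obtain
\begin{equation*}
    \dot\Delta=2\,\Re\Big(\Big(\dot a_0-\frac1k\sum_{j=1}^k\dot a_j\Big)^*\nu^\circ\Big).
\end{equation*}
By the choice of $\nu^\circ$, no partial derivative vanishes.

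For $\omega$ near $\omega^\circ$, the columns in $S$ form a matrix with a uniformly bounded right inverse. Hence full certificates and certificates on $S$ exist and are uniformly bounded. The conditions \eqref{eq:kkt} and \eqref{eq:res} are closed. As $\omega\to\omega^\circ$, the certificates of either kind therefore approach those of the same kind at $\omega^\circ$.

Let $\Delta(\omega)<0$. A certificate $(x,\nu)$ on $S$ has $x_j$ close to $1/k$, so that $\abs{a_j^*\nu}=1$ for all $j\in S$. Thus $\abs{a_0^*\nu}=\abs{a_0^*\nu(\omega)}<1$, and the certificate is full. By Lemma~\ref{lm:unique} and \eqref{eq:kkt}, every minimizer has $x_0=0$.

Let $\Delta(\omega)>0$, and let $(x,\nu)$ be a full certificate. If $x_1,\dots,x_k$ were all nonzero, we would get $\abs{a_0^*\nu}=\abs{a_0^*\nu(\omega)}>1$. Hence one of them vanishes. Since $x$ is close to the segment \eqref{eq:segment}, it is close to the endpoint $\tau=0$, and $\abs{x_0}>2/3$.
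\end{proof}

Next, we show that no machine can detect such a hypersurface if each of its steps misses a coordinate. The \textit{transcript} of a halting run is the list $v=(v_1,\dots,v_T)$. We write $\mathbb{P}_\omega(E)$ for the probability of halting on input $\omega$ with a transcript in $E$.

\begin{Lemma}\label{lm:forehead}
Let $n\ge2$, and let $\Delta$ be smooth near $\omega^\circ\in\R^n$, with $\Delta(\omega^\circ)=0$ and all partial derivatives nonzero at $\omega^\circ$. Let $\Sigma$ be a sufficiently small compact neighborhood of $\omega^\circ$ in $\{\Delta=0\}$, with normalized surface measure $\sigma$. For every stochastic machine of fan-in less than $n$ and every Borel set $E$ of transcripts,
\begin{equation}\label{eq:fatou}
    \liminf_{h\to0}\int_\Sigma\mathbb{P}_{\omega+h}(E)\,d\sigma(\omega)\ge\int_\Sigma\mathbb{P}_\omega(E)\,d\sigma(\omega).
\end{equation}
\end{Lemma}

\begin{proof}
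Equip the transcripts of length $T$ with the measure $\mu^{\otimes T}$. This gives a $\sigma$-finite measure on the set of all transcripts. With respect to it, $\mathbb{P}_\omega$ has the density
\begin{equation*}
    p(\omega,v)=\prod_{t=1}^T\kappa_t(v_t\mid\omega_{I_t},v_1,\dots,v_{t-1}).
\end{equation*}
Fix $v$. The sets $I_t$ are then fixed, and each omits some index $i$. Hence each factor has the form $g(\pi_i\omega)$, where $\pi_i:\R^n\to\R^{n-1}$ deletes coordinate $i$ and $g$ is a Borel function.

Since $\partial_i\Delta(\omega^\circ)\ne0$, the set $\Sigma$ is a smooth graph over $\pi_i\Sigma$. The image of $\sigma$ under $\pi_i$ therefore has a bounded Lebesgue density with compact support. Continuity of translations in $L^1_{\mathrm{loc}}$, applied to $\arctan g$, shows that $g(\pi_i(\omega+h))\to g(\pi_i\omega)$ in $\sigma$-measure as $h\to0$. Finite products preserve convergence in measure, so $p(\cdot+h,v)\to p(\cdot,v)$ in $\sigma$-measure. By Fatou's lemma,
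\begin{equation*}
    \liminf_{h\to0}\int_\Sigma p(\omega+h,v)\,d\sigma(\omega)\ge\int_\Sigma p(\omega,v)\,d\sigma(\omega).
\end{equation*}
This holds for every $v$. Integrating over $v\in E$ and applying Fatou's lemma once more, along an arbitrary sequence $h\to0$, gives \eqref{eq:fatou} by Tonelli's theorem.
\end{proof}

\subsection{Upper Bound}
\noindent
A minimizer may need $k$ columns. A direct test of its optimality would involve these columns, one further column, and $y$, which is one vector too many. The next lemma avoids this.

\begin{Lemma}\label{lm:local}
For every admissible input, a minimizer can be found by a fixed finite decision tree in which every test, and every real coordinate of the output, is a semialgebraic function of at most $k+1$ of the vectors $a_j$ and $y$.
\end{Lemma}

\begin{proof}
For basis pursuit, first test whether $\norm[2]{y}\le\varepsilon$, and return $0$ if so. We may then use Lemma~\ref{lm:unique}. Let $A_S$ denote the columns indexed by $S$.

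For $\abs{S}=k$, call $\nu$ \textit{regular} if $\abs{a_j^*\nu}=1$ for all $j\in S$ and the vectors $(a_j^*\nu)a_j$, $j\in S$, are linearly independent over $\R$. Up to a factor of two, these vectors are the gradients of the functions $\abs{a_j^*\nu}^2$. Hence the regular $\nu$ form a manifold of dimension $0$ if $\F=\R$ and of dimension $1$ if $\F=\C$. Each orbit under scalars of modulus one is open and closed in this manifold. By (S4), the number of orbits is bounded by a constant $L$. Repeated use of (S2) gives semialgebraic maps $\nu_1,\dots,\nu_L$ of $A_S$ alone whose values meet every orbit. We set them to zero when no orbit is left.

The tree goes through the following candidates, making selections by (S2).
\begin{enumerate}[(1)]
    \item For each $S$ with $\abs{S}<k$, test whether a certificate on $S$ exists. If so, select one, $(x,\nu)$, as a function of $(A_S,y)$. Then test $\abs{a_j^*\nu}\le1$ for each $j\notin S$ separately.
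    \item For each $S$ with $\abs{S}=k$ and each $l\le L$, test whether there is a certificate on $S$ of the form $(x,\zeta\nu_l(A_S))$ with $\abs{\zeta}=1$. If so, select $x$ as a function of $(A_S,y)$. Then test $\abs{a_j^*\nu_l(A_S)}\le1$ for each $j\notin S$ separately. These last tests do not involve $y$.
\end{enumerate}
Every function used depends on at most $k+1$ vectors. The tree returns the first $x$ that passes its tests. This $x$ belongs to a full certificate and is thus a minimizer.

It remains to show that some candidate passes. Take a full certificate $(x,\nu)$ whose support $S$ is minimal, and put $b_j=(a_j^*\nu)a_j=(x_j/\abs{x_j})a_j$ for $j\in S$. Then $\nu^*b_j=1$. Suppose that $\sum_jc_jb_j=0$ with real $c_j$, not all zero. Then $\sum_jc_j=0$. Replacing $x_j$ by $x_j+\tau c_jx_j/\abs{x_j}$ and increasing $\tau$ from zero preserves $Ax$ and $\norm[1]{x}$ until an entry vanishes. This contradicts minimality.

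Hence the $b_j$ are linearly independent over $\R$. As they lie in $V_\nu$, we have $\abs{S}\le k$. If $\abs{S}<k$, candidate (1) for this $S$ passes by Lemma~\ref{lm:unique}. If $\abs{S}=k$, then $\nu$ is regular, and candidate (2) passes for some $l$.
\end{proof}

Semialgebraic functions can be replaced by polynomials without increasing the number of variables.

\begin{Lemma}\label{lm:poly}
For every semialgebraic $h:\R^r\to\R$ there is a finite list $q$ of polynomials on $\R^r$ with the following property. For every $\eta>0$ there is $\delta>0$ such that $q(\omega')\approx_\delta q(\omega)$ implies $h(\omega')\approx_\eta h(\omega)$.
\end{Lemma}

\begin{proof}
Describe the graph of $h$ by sign conditions on finitely many polynomials $P(\omega,H)$. The fiber over $\omega$ is a single point. Hence one of the polynomials $P(\omega,\cdot)$ is nonzero and vanishes at $h(\omega)$. If $h(\omega)\ne0$, we discard its vanishing leading coefficients and divide by the largest possible power of $H$.

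In this way, $\R^r$ splits into finitely many semialgebraic pieces, on each of which either $h=0$ or the following holds. The sign of $h$ is constant, and $\abs{h(\omega)}$ is the $i$-th smallest modulus of a complex root of $\sum_{j\le e}P_j(\omega)H^j$. Here $i$, $e$, and the polynomials $P_j$ are fixed, and $P_0P_e\ne0$ on the piece.

Let $q$ consist of all $P_j$ and of the polynomials describing the pieces. If $q(\omega')\approx_\delta q(\omega)$, then $\omega$ and $\omega'$ lie in the same piece, and the claim follows from (S5).
\end{proof}

\subsection{The Exact Fan-In}
\noindent
We can now prove our main result on inverse problems.

\begin{Theorem}\label{thm:main}
Let $\Xi$ be the reconstruction map of \eqref{eq:bp} or \eqref{eq:la} on the admissible inputs, with fixed $\varepsilon>0$ or $\lambda>0$. Let either $\F=\R$, $N>m$, and $n_\ast=m(m+1)$, or $\F=\C$, $N\ge2m$, and $n_\ast=4m^2$.
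\begin{enumerate}[(a)]
    \item $\Xi$ is solvable under noise with a gate set of fan-in $n_\ast$.
    \item Suppose that a stochastic machine of fan-in less than $n_\ast$ returns, on every admissible input and with probability at least $p$, a vector within $\ell_2$ distance $1/3$ of a minimizer. Then $p\le2/3$. If the machine halts almost surely on every admissible input, then $p\le1/2$.
\end{enumerate}
In particular, $n_\ast$ is the smallest fan-in with which $\Xi$ is solvable under noise.
\end{Theorem}

\begin{proof}
(a) Regard the tests in Lemma~\ref{lm:local} as $\{0,1\}$-valued functions, and extend all partially defined functions by zero. Apply Lemma~\ref{lm:poly} to every test and every output coordinate. The resulting polynomials have at most $n_\ast$ variables, so they belong to a closed gate set $\G$ of fan-in at most $n_\ast$.

Given $\eta$, take a $\delta$ that works for all these functions. If two inputs satisfy $R(\omega')\approx_\delta R(\omega)$, then they follow the same path in the tree, and their outputs satisfy $x'\approx_\eta x$. Thus \eqref{eq:U} holds with $o=x$, and Theorem~\ref{thm:criterion} applies.

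(b) Restrict the machine to the inputs of Lemma~\ref{lm:jump}. Split its transcripts into the set $E_+$ on which the output has $\abs{o_0}\le1/3$ and the set $E_-$ on which $\abs{o_0}>1/3$. The machine fails on $E_+$ if $\Delta>0$, and it fails on $E_-$ if $\Delta<0$.

Take $\Sigma$ as in Lemma~\ref{lm:forehead}, and let $h$ be a small positive multiple of $\nabla\Delta(\omega^\circ)$. Then $\Delta>0$ on $\Sigma+h$ and $\Delta<0$ on $\Sigma-h$. Letting $h\to0$ in \eqref{eq:fatou} gives
\begin{equation*}
    2(1-p)\ge\int_\Sigma\big(\mathbb{P}_\omega(E_+)+\mathbb{P}_\omega(E_-)\big)\,d\sigma(\omega).
\end{equation*}
The integrand is the probability of halting. It is at least $p$, and it equals $1$ under the additional assumption. This proves both bounds.

Finally, the minimizers in Lemma~\ref{lm:jump} are bounded. For small $\eta$, an $\eta$-accurate output on these inputs is therefore within distance $1/3$ of a minimizer. A finite program of fan-in less than $n_\ast$ would thus achieve $p=1$ on them, which we have just excluded.
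\end{proof}

\begin{Remark}\label{rm:crossbar}
The proof of (b) only requires that no single step reads all entries of the first $k+1$ columns. For $m\ge2$, it therefore also covers steps that read an entire row or column of $A$, all of $y$, and any number of earlier results. This includes a crossbar array that stores $A$ exactly and returns the entries of $Ax$ and $A^*\nu$ with noise.
\end{Remark}

\begin{Remark}
For real $A$ and $y$, the minimizers of the complex problems are real. Indeed, discarding a nonzero imaginary part of $x$ strictly decreases $\norm[1]{x}$ and does not increase the residual. The same holds for the modified problems of \cite{BFK}, in which $\norm[1]{x}$ is replaced by $\sum_j(\abs{\Re x_j}+\abs{\Im x_j})$. Hence all these problems need fan-in at least $m(m+1)$ whenever $N>m$. In particular, ordinary noisy arithmetic solves none of them for $m\ge2$.
\end{Remark}

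Ordinary arithmetic does achieve the following weaker guarantee.

\begin{Corollary}\label{cor:backward}
Consider \eqref{eq:bp} or \eqref{eq:la} over $\R$ or $\C$ in any fixed dimensions. For every $\eta>0$ there are $u>0$ and a finite program with gate set $\G_0$ with the following property. Every run on an admissible $(A,y)$ returns $o\approx_\eta x$, where $x$ is a minimizer for some admissible $(\tilde A,\tilde y)\approx_\eta(A,y)$.
\end{Corollary}

\begin{proof}
Let $f(\omega)$ be the union of the sets $\Xi(\tilde\omega)$ over all admissible $\tilde\omega\approx_\eta\omega$. This problem is semialgebraic. It satisfies \eqref{eq:U} for every tolerance, with $\delta=\eta$ and any $o\in\Xi(\omega)$. Now apply Theorem~\ref{thm:criterion}.
\end{proof}

\section{Discussion}\label{sec:disc}
\noindent
The advantage of BSS machines found in \cite{BFK} combines two abilities. Such a machine can test signs exactly, and it can assemble large polynomials from small operations without error. Relative noise preserves the first ability and removes the second. By Theorem~\ref{thm:turing}, what a closed gate set then adds to digital hardware is the knowledge of the signs of its readings. For basis pursuit and lasso, these signs suffice only if some gates combine a number of input entries that grows quadratically with the number of measurements. No family of noisy components with bounded fan-in solves these problems in all dimensions.

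The same applies to DL. Training a network and evaluating it, with noise in each step, together form a stochastic machine. If no step reads $n_\ast$ input entries, or if $m\ge2$ and $A$ is accessed through noisy matrix-vector products, then Theorem~\ref{thm:main} and Remark~\ref{rm:crossbar} exclude a uniform accuracy guarantee, whatever the architecture or the training time. This statement concerns the minimizers for the given operator. When a minimizer for a slightly perturbed operator and slightly perturbed measurements is acceptable, Corollary~\ref{cor:backward} shows that ordinary noisy arithmetic is enough.

Several questions remain. Our programs come from a compactness argument, which gives no useful bound on their size or on the noise level they tolerate. For gate sets that are not closed, our proof shows that \eqref{eq:U} is sufficient, but not that it is necessary. The exact fan-in for complex data with $m<N<2m$ is also left open. Finally, our machines take finitely many discrete steps, and circuits with feedback in continuous time need a separate analysis.

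\begin{thebibliography}{99}
\bibitem{BNS} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, pp.~204--232, 1992.
\bibitem{BHV} A.~Bastounis, A.~C. Hansen, and V.~Vla\v{c}i\'c, ``The extended Smale's 9th problem -- On computational barriers and paradoxes in estimation, regularisation, computer-assisted proofs and learning,'' arXiv:2110.15734, 2021.
\bibitem{BFK} H.~Boche, A.~Fono, and G.~Kutyniok, ``Inverse problems are solvable on real number signal processing hardware,'' arXiv:2204.02066, 2022.
\bibitem{BFK23} H.~Boche, A.~Fono, and G.~Kutyniok, ``Limitations of deep learning for inverse problems on digital hardware,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, pp.~7887--7908, 2023.
\bibitem{BSS} L.~Blum, M.~Shub, and S.~Smale, ``On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines,'' \emph{Bull. Am. Math. Soc.}, vol.~21, pp.~1--46, 1989.
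\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CRT} E.~J. Cand\`es, J.~K. Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Commun. Pure Appl. Math.}, vol.~59, pp.~1207--1223, 2006.
\bibitem{CFL} A.~K. Chandra, M.~L. Furst, and R.~J. Lipton, ``Multi-party protocols,'' in \emph{STOC 1983}, pp.~94--99.
\bibitem{CAH} M.~J. Colbrook, V.~Antun, and A.~C. Hansen, ``The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem,'' \emph{Proc. Natl. Acad. Sci.}, vol.~119, no.~12, 2022.
\bibitem{Cuc} F.~Cucker, ``A theory of complexity, condition, and roundoff,'' \emph{Forum Math. Sigma}, vol.~3, 2015.
\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz, ``Toward accurate polynomial evaluation in rounded arithmetic,'' in \emph{Foundations of Computational Mathematics, Santander 2005}. Cambridge University Press, 2006, pp.~36--105.
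\bibitem{DDHK} J.~Demmel, I.~Dumitriu, O.~Holtz, and P.~Koev, ``Accurate and efficient expression evaluation and linear algebra,'' \emph{Acta Numerica}, vol.~17, pp.~87--145, 2008.
\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Hig} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. SIAM, 2002.
\bibitem{LR} J.-M. Lion and J.-P. Rolin, ``Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles,'' \emph{Ann. Inst. Fourier}, vol.~47, pp.~859--884, 1997.
\bibitem{MO} W.~Maass and P.~Orponen, ``On the effect of analog noise in discrete-time analog computations,'' \emph{Neural Comput.}, vol.~10, pp.~1071--1095, 1998.
\bibitem{Ost} A.~M. Ostrowski, \emph{Solution of Equations in Euclidean and Banach Spaces}. Academic Press, 1973.
\bibitem{Tib} R.~Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. R. Stat. Soc. B}, vol.~58, pp.~267--288, 1996.
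\bibitem{Ulm} B.~Ulmann, O.~Bournez, C.~J. Maley, et al., ``Analog and hybrid computing in the 21st century,'' arXiv:2611.00446, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:stable}}\label{app:stable}
\noindent
Monomials can be evaluated and compared under noise, because no cancellation occurs in them. We show that, after a small perturbation of the input, a semialgebraic map is approximated by finitely many monomial formulas on regions cut out by monomial inequalities.

By branching on the signs of the entries, negating the negative ones, and dropping the zeros, we may assume that $s$ is defined on $\R_{>0}^K$.

\subsection{Reduction to a Covering Statement}
\noindent
A \textit{patch} consists of finitely many exponents $\beta_j\in\Q^K$ with rational thresholds $0<c_j<c_j'$, and a map $M(z)=(b_iz^{\gamma_i})_{i\le d}$ with $b_i\in\Q$ and $\gamma_i\in\Q^K$, subject to the following requirement:
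\begin{equation}\label{eq:patch}
    z^{\beta_j}>c_j\text{ for all }j\quad\Longrightarrow\quad M(z)\approx_{\eta/2}s(\tilde z)\text{ for some }\tilde z\approx_\eta z.
\end{equation}
Its \textit{core} is the set of all $z$ with $z^{\beta_j}>c_j'$ for all $j$.

Suppose that finitely many cores cover $\R_{>0}^K$. The program goes through these patches and tests whether $z^{\beta_j}>(c_j+c_j')/2$ for all $j$. It returns $M(z)$ for the first patch that passes. Each monomial is computed with an error of at most a constant times $u$, uniformly in $z$. For small $u$, a patch whose core contains $z$ therefore passes, and a patch passes only if the hypothesis of \eqref{eq:patch} holds. Moreover, $M(z)$ is computed with an error of at most $\eta/2$. This proves the lemma, given the cover.

Assume now that there is no finite cover. There are only countably many patches, so we can choose a sequence $z^{(\ell)}$ that visits each core only finitely often. We will construct a patch that contradicts this.

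\subsection{Separation of Scales}
\noindent
Pass to a subsequence along which $(z^{(\ell)})^\beta$ converges in $[0,\infty]$ for every $\beta\in\Z^K$. The exponents with a finite nonzero limit form a subgroup $\Lambda$, and $\Z^K/\Lambda$ is torsion-free. Hence a basis of $\Lambda$ extends to a basis of $\Z^K$. The corresponding monomials give new coordinates
\begin{equation*}
    (a,t)\in\R_{>0}^{K-r}\times\R_{>0}^r,
\end{equation*}
and the entries of $z$ are monomials in $(a,t)$ with integer exponents. Along the sequence, $a^{(\ell)}$ converges to some $a^\ast\in\R_{>0}^{K-r}$. For every nonzero $\beta\in\Q^r$, the monomial $(t^{(\ell)})^\beta$ tends to $0$ or to $\infty$.

Call $\beta$ \textit{positive} in the latter case. This defines a total order on the group $\Q^r$. For a finite set $B$ of positive exponents and a rational $\rho>1$, put
\begin{equation*}
    C(B,\rho)=\{t\in\R_{>0}^r:t^\beta>\rho\text{ for all }\beta\in B\}.
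\end{equation*}
This set is convex in logarithmic coordinates and hence connected. It contains $t^{(\ell)}$ for all large $\ell$.

\begin{Lemma}\label{lm:monomial}
For every semialgebraic $h:\R_{>0}^r\to\R$ there are $B$, $\rho$, $b\in\Q$, and $\gamma\in\Q^r$ such that $h(t)\approx_{\eta/2}bt^\gamma$ on $C(B,\rho)$.
\end{Lemma}

\begin{proof}
If $r=0$, then $h$ is a constant and the claim is clear. Otherwise, (S3) gives a nonzero polynomial $Q$ such that $h$ and $\sgn h$ are continuous where $Q\ne0$. For suitable $B$ and $\rho$, the term of $Q$ with the largest exponent exceeds the sum of the others in modulus on $C(B,\rho)$. Thus $h$ is continuous and has constant sign on this connected set. If the sign is zero, take $b=0$.

Otherwise, (S3) gives a relation $\sum_{\alpha,j}p_{\alpha,j}t^\alpha h(t)^j=0$ with finitely many terms, all of them nonzero on $C(B,\rho)$. Since they sum to zero, the ratio of the two largest moduli is bounded. Along a subsequence of $t^{(\ell)}$, these two terms have fixed indices $(\alpha,j)\ne(\alpha',j')$. We must have $j\ne j'$, since otherwise their ratio would tend to $0$ or $\infty$. Put
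\begin{equation*}
    \gamma=\frac{\alpha'-\alpha}{j-j'},\qquad g(t)=\frac{h(t)}{t^\gamma}.
\end{equation*}
Along a further subsequence, $g(t^{(\ell)})$ converges to a finite limit $g^\ast\ne0$.

Substitute $h=t^\gamma g$ into the relation, collect terms with equal exponents of $t$, and divide by the monomial with the largest exponent. The relation becomes
\begin{equation}\label{eq:newton}
    E(g(t))+\sum_it^{-\beta_i}E_i(g(t))=0,
\end{equation}
with univariate polynomials $E,E_i$ and positive exponents $\beta_i$. The polynomial $E$ is nonzero, because distinct terms with the same exponent $\alpha+j\gamma$ carry different powers of $g$.

Choose $g_-<g^\ast<g_+$ such that $g_-\approx_{\eta/2}g_+$ and $E(g_\pm)\ne0$. Add the $\beta_i$ to $B$, and increase $\rho$ until $\rho^{-1}\sum_i\abs{E_i(g_\pm)}<\abs{E(g_\pm)}$. By \eqref{eq:newton}, $g$ takes neither of the values $g_\pm$ on $C(B,\rho)$. It is continuous on this connected set, and it lies in $(g_-,g_+)$ at some point $t^{(\ell)}$ of the set. Hence it lies in $(g_-,g_+)$ throughout. Any rational $b$ in this interval has the required property.
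\end{proof}

\subsection{Construction of the Patch}
\noindent
Apply Lemma~\ref{lm:monomial} to each coordinate of $t\mapsto s(a^\ast,t)$. Taking the union of the sets $B$ and the largest $\rho$, we obtain a monomial map $M$ with
\begin{equation*}
    M(t)\approx_{\eta/2}s(a^\ast,t)\qquad\text{on }C(B,\rho).
\end{equation*}
For a point $z$ with coordinates $(a,t)$, let $\tilde z$ be the point with coordinates $(a^\ast,t)$. The ratios $\tilde z_i/z_i$ are fixed monomials in the numbers $a_j^\ast/a_j$. Hence $\tilde z\approx_\eta z$ whenever $a$ lies in a sufficiently small open rational box around $a^\ast$.

Membership of $a$ in this box and of $t$ in $C(B,\rho)$ is a finite list of monomial inequalities in $z$, and these satisfy \eqref{eq:patch}. For the core, take a smaller open rational box around $a^\ast$ and replace $\rho$ by $2\rho$. This core contains $z^{(\ell)}$ for all large $\ell$, contrary to the choice of the sequence. Hence a finite cover exists, and the proof of Lemma~\ref{lm:stable} is complete. \qed

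\end{document}
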